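# One Mechanism for All Smooth Priors: Constant-Factor Optimality of Derivative Sensitivity and Its Threshold at ε/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laud, Pankova and Pettai obtain differential privacy with respect to a norm by replacing a query with a surrogate and adding noise scaled to a smooth bound on the surrogate's derivative. We determine how far this design can be improved for real-valued queries on $\mathbb R^N$, under mean absolute error.

For every norm, every query and every $\theta<\varepsilon/2$, a single $\varepsilon$-private mechanism of this design is within a constant factor of the Bayes-optimal private mechanism, simultaneously for all priors that have a $\theta$-Lipschitz log-density and make the query integrable. The density may be taken relative to any fixed log-concave measure. The factor depends only on $\theta/\varepsilon$, and is at most 22 for $\theta\le\varepsilon/10$. The threshold is sharp: at $\theta=\varepsilon/2$, for every norm, there are a query and two priors that no single answer serves within a factor below $\frac18\ln(N-1)$.

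We also obtain a dimension-free formula, up to constants, for the optimal error under these priors, and the exact order of the optimal error of a filtered count on uniform data in every $\ell_p$-norm. The general construction is an existence result and is not claimed to be efficient.

## 1 Introduction

A differentially private (DP) mechanism gives similarly distributed answers on nearby databases. Laud, Pankova and Pettai [13] let the data owner say what "nearby" means by choosing a norm. They then answer a query $f$ in three steps. The query is replaced with a differentiable surrogate $g$, for instance by turning filters into sigmoids. The norm of the derivative of $g$, its *derivative sensitivity*, is bounded by a slowly varying function $c$. Finally, noise proportional to $c(x)$ is added to $g(x)$.

They prove that this is private, but give no lower bounds, and each step could be wasteful. The surrogate introduces a bias, which dominates the error in several of their experiments. The bound $c$ pays for steep regions far from the actual database. A mechanism of a different form might do much better.

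In this paper, we show that with the right surrogate only a constant factor is left to gain, provided that the prior on databases is sufficiently regular. Our benchmark is the least average error of any $\varepsilon$-DP mechanism, including biased mechanisms designed for the prior. One mechanism of the above form meets this benchmark, up to a constant, for all priors whose log-density is $\theta$-Lipschitz with a fixed $\theta<\varepsilon/2$ (Sec. 4). The constant is independent of the norm, the dimension and the query. The query only has to be integrable, so it may contain joins, filters and `DISTINCT`. At $\theta=\varepsilon/2$, no mechanism of any form has such a guarantee (Sec. 6).

The result can also be read as instance optimality. Take the $\ell_1$-norm and a query of polynomial growth. Pick any database $x_0$ and perturb each entry by Laplace noise of scale $10/\varepsilon$. On the resulting database, our mechanism has at most 22 times the expected error of the best private mechanism that was told $x_0$.

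The proof also identifies the optimal error. Up to a constant, it is
$$\inf_h\Big(\mathbb E|f-h|+\tfrac1\varepsilon\,\mathbb E\,\mathrm{DS}_h\Big),$$
where $\mathrm{DS}_h$ is the derivative sensitivity of $h$, with no smoothing. In Sec. 5 we apply this to a count of $n$ uniform values under a threshold filter. For the $\ell_1$-norm and fixed $\varepsilon\ge1$, the optimal error has order $n^{1/3}$. Adding all the noise before the filter, independently of the data, costs order $n^{1/2}$ or more.

The main difficulty is to avoid a loss in the dimension. Convolution would be the obvious way to obtain a slowly varying $c$. But if a probability density $k$ on $\mathbb R^N$ has an $\varepsilon$-Lipschitz logarithm, then $N=-\int x\cdot\nabla k\le\varepsilon\int\|x\|k$, so convolving with $k$ moves the database by at least $N/\varepsilon$ on average. We instead denoise the query by a variational problem. Its Euler–Lagrange equation bounds a divergence, and this controls the oscillation of the solution on balls of every radius, in every dimension.

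## 2 Related Work

Differential privacy for general metrics was developed in [5]. Smooth bounds on sensitivity are due to Nissim, Raskhodnikova and Smith [17]. They were adapted to norms in [13] and to geo-privacy, including threshold queries, by Liang and Yi [14]. Hladík and Tětek [10] found noise that works for every smoothness parameter below $\varepsilon$; our Lemma 1 is a simplified variant of their result. Replacing a query with a less sensitive one is also the basis of Lipschitz extensions [11]. None of these works compares its mechanism with the Bayes optimum for a general query.

Ghosh, Roughgarden and Sundararajan [8] showed that for a count, one mechanism is optimal for all priors on the result, after post-processing by the user. Fernandes, McIver and Morgan [7] proved an analogue on an interval. Brenner and Nissim [2] showed that such exact optimality fails for simple extensions of counts. Closest to our question, ElSalamouny, Chatzikokolakis and Palamidessi [6] restrict the prior. On finite metric spaces, they find a region of priors for which one mechanism, when it exists, maximizes the probability of guessing the exact answer. We give up a constant factor and obtain a mechanism for every real query and every norm, with no post-processing.

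Asi and Duchi [1] prove near instance optimality with respect to unbiased mechanisms and to a local minimax risk. Both benchmarks are governed by the local modulus of continuity of the query. Sec. 5 shows that this modulus can exceed our benchmark by a polynomial factor for a single filter.

The functional that we minimize is a weighted form of the $L^1$ total variation model studied by Chan and Esedoḡlu [4]. The principle that bounded mean curvature controls the volume of neighbourhoods is due to Heintze and Karcher [9]; see [16] for weighted spaces. Lemma 6 is a functional version of it, proved with the contact sets of the Alexandrov–Bakelman–Pucci method, as in [3,20]. We are not aware of an earlier use of these tools to construct optimal private mechanisms.

## 3 Preliminaries

### 3.1 Sensitivity and Differential Privacy

Fix a norm $\|\cdot\|$ on $\mathbb R^N$, with dual norm $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm. Let $X\subseteq\mathbb R^N$ be a nonempty open convex set of databases. A *query* is a Borel function $f:X\to\mathbb R$.

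**Definition 1 (differential privacy, [5]).** A mechanism $M$ with real outputs is *$\varepsilon$-DP* on $X$ if
$$\Pr[M(x)\in E]\le e^{\varepsilon\|x-y\|}\Pr[M(y)\in E]$$
for all $x,y\in X$ and all Borel sets $E$.

This is the property established in the privacy proof of [13].

**Definition 2 (smoothness and derivative sensitivity, [13]).** A function $c\ge0$ is *$\beta$-smooth* if $c(x)\le e^{\beta\|x-y\|}c(y)$ for all $x,y$. The *derivative sensitivity* of a locally Lipschitz function $g$ is $\mathrm{DS}_g=\|\nabla g\|_*$, defined almost everywhere.

We use "smooth" only in this sense, and write $C^\infty$ for differentiability. A $\beta$-smooth function $c$ on $X$ extends to one on $\mathbb R^N$ by the formula $\sup_{y\in X}c(y)e^{-\beta\|x-y\|}$.

**Definition 3 (admissible pair).** Functions $g,c$ on $\mathbb R^N$ form a *$\beta$-admissible pair* if $c$ is $\beta$-smooth, $g$ is locally Lipschitz, and $\mathrm{DS}_g\le c$ almost everywhere.

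Since $c$ is continuous, the conditions on $g$ are equivalent to $|g(x)-g(y)|\le\|x-y\|\max_{[x,y]}c$ for all $x,y$. The next lemma turns a pair into a mechanism. Its proof, like those of the other routine lemmas, is in App. A.

**Lemma 1.** Let $0<\beta<\varepsilon$, $\gamma=1+\varepsilon/\beta$ and $b=(\varepsilon-\beta)/\gamma$. Let $\eta$ have density proportional to $(1+|z|)^{-\gamma}$. If $(g,c)$ is $\beta$-admissible, then
$$M_{g,c}(x)=g(x)+\frac{c(x)}b\,\eta$$
is $\varepsilon$-DP on $\mathbb R^N$. Moreover, $\mathbb E|M_{g,c}(x)-g(x)|=\nu c(x)$, where $\nu=(\varepsilon+\beta)/(\varepsilon-\beta)^2$.

### 3.2 Priors and average error

Let $\rho:X\to(0,\infty)$ be log-concave, and put $\rho=0$ outside $X$. We do not require $\rho$ to be integrable. The main example is $\rho\equiv1$.

**Definition 4 (smooth priors).** $\mathcal P_\theta(\rho)$ is the set of probability measures with a density $w\rho$, where $w$ is $\theta$-smooth.

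For example, suppose that the norm is an $\ell_1$-sum of row norms. Then $\mathcal P_\theta(1)$ contains every prior with independent rows whose densities are $\theta$-smooth on the row domains. If $\rho$ is a probability density, then it is the only member of $\mathcal P_0(\rho)$.

**Definition 5 (error).** For a prior $\pi$ with a density on $X$ and a query $f\in L^1(\pi)$, let
$$\mathrm{err}_\pi(M)=\int\mathbb E|M(x)-f(x)|\,d\pi(x),\qquad \mathrm{opt}_\pi=\inf_M\mathrm{err}_\pi(M),$$
where $M$ ranges over all $\varepsilon$-DP mechanisms on $X$. For $\lambda>0$, let
$$K_\pi(\lambda)=\inf_h\int\big(|f-h|+\lambda\,\mathrm{DS}_h\big)\,d\pi,$$
where $h$ ranges over the functions that are Lipschitz on bounded subsets of $X$.

A *test function* is a compactly supported Lipschitz function on $\mathbb R^N$.

**Lemma 2.** Restricting $h$ to test functions does not change $K_\pi(\lambda)$.

### 3.3 Some facts from analysis

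**Fact 1 (interior regularity, [12, Ch. 4]).** Let $a(x,\xi)$ and $b(x,u)$ be $C^\infty$. Suppose that, locally uniformly in $x$ and for all $\xi$, the matrix $D_\xi a$ is symmetric with eigenvalues between two positive constants, and $|a|+|D_xa|=O(1+|\xi|)$. Then every bounded weak solution $u\in W^{1,2}_{\rm loc}$ of $\operatorname{div}a(x,\nabla u)=b(x,u)$ is $C^\infty$.

**Fact 2 (area formula).** If $T:\mathbb R^N\to\mathbb R^N$ is $C^1$, $\Gamma$ is a Borel set and $\psi\ge0$ is Borel, then
$$\int_\Gamma\psi\,|\det DT|\,dy=\int\sum_{y\in\Gamma,\ T(y)=x}\psi(y)\,dx .$$

**Fact 3 ([18]).** The convolution of two integrable log-concave functions is log-concave.

## 4 Optimality of Derivative Sensitivity

### 4.1 The optimal error and a mechanism that attains it

**Theorem 1.** Let $0\le\theta<\varepsilon/2$. For every norm on $\mathbb R^N$, every log-concave $\rho$ and every query $f$, there are $\beta\in(0,\varepsilon)$ and a $\beta$-admissible pair $(g,c)$ such that
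$$\mathrm{err}_\pi(M_{g,c})\le C\cdot\mathrm{opt}_\pi\qquad\text{for all }\pi\in\mathcal P_\theta(\rho)\text{ with }f\in L^1(\pi).$$
Here $C=108\,(1-2\theta/\varepsilon)^{-3}$. One may take $C=22$ if $\theta\le\varepsilon/10$, and $C=10$ if $\theta=0$.

**Theorem 2.** For $\theta$, $f$, $\pi$ and $C$ as in Theorem 1,
$$\tfrac12K_\pi(1/\varepsilon)\le\mathrm{opt}_\pi\le C\,K_\pi(1/\varepsilon).$$
If $\pi$ has a log-concave density, then $\mathrm{opt}_\pi\le K_\pi(9/\varepsilon)$. If, in addition, $f$ is Lipschitz on bounded subsets of $X$, then
$$\mathrm{opt}_\pi\le\frac9\varepsilon\int\mathrm{DS}_f\,d\pi .$$

The last inequality says that, on average, one can pay for the derivative sensitivity itself in place of a smooth bound on it. Some assumption on $\pi$ is needed for this. If $\pi$ lives on two balls on which $f$ takes two different constant values, the right side vanishes and the left side does not.

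We begin with the lower bound, which holds for every prior with a density. It is an argument of Cramér–Rao type, applied to the mean of the mechanism.

**Lemma 3.** $K_\pi(\lambda)\le(1+\lambda\varepsilon)\,\mathrm{opt}_\pi$ for every $\lambda>0$.

*Proof.* Let $M$ be $\varepsilon$-DP with finite error, and put $e(x)=\mathbb E|M(x)-f(x)|$. The function $\mathbb E|M(x)|$ is finite somewhere, so by privacy it is bounded on bounded sets. Let $h(x)=\mathbb EM(x)$.

For every $a\in\mathbb R$, the functions $\mathbb E(M(\cdot)-a)_+$ and $\mathbb E(M(\cdot)-a)_-$ are $\varepsilon$-smooth, and their difference is $h-a$. Hence
$$|h(y)-h(x)|\le\big(e^{\varepsilon\|x-y\|}-1\big)\,\mathbb E|M(x)-a| .$$
Taking $a=0$ shows that $h$ is Lipschitz on bounded sets. Taking $a=f(x)$ shows that $\mathrm{DS}_h(x)\le\varepsilon\, e(x)$. Also $|f(x)-h(x)|\le e(x)$. Integrating gives the claim. ∎

### 4.2 Smooth bounds from oscillations

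For a bounded continuous function $H$ on $\mathbb R^N$, let $H_r^+(x)$ and $H_r^-(x)$ be its maximum and minimum on the ball $\{y:\|y-x\|\le r\}$.

**Lemma 4.** For $\beta>0$, the functions
$$g=\frac\beta2\int_0^\infty e^{-\beta r}(H_r^++H_r^-)\,dr,\qquad c=\frac{\beta^2}2\int_0^\infty e^{-\beta r}(H_r^+-H_r^-)\,dr$$
form a $\beta$-admissible pair, and $|g-H|\le c/\beta$.

We therefore need a function $H$ that is close to $f$ and whose average oscillation $H_r^+-H_r^-$ grows more slowly than $e^{\beta r}$. Both properties must hold for all priors at once.

### 4.3 Denoising the query

In this subsection we assume that the data are *regular*:

- $X=\mathbb R^N$, and $\rho=e^{-V}$ is integrable, with $V$ convex and $C^\infty$;
- $f$ is $C^\infty$ with compact support.

Let $S=\sup|f|$. After rescaling the coordinates, we may assume that $\|\cdot\|\le|\cdot|$. Fix $\lambda>0$ with $\lambda\theta<1$.

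For $\delta\in(0,1)$, take an even $C^\infty$ probability density $\varphi_\delta$ supported in $\{\|\zeta\|_*\le\delta\}$, and put
$$\Psi(t)=\sqrt{t^2+\delta^2},\qquad \Phi(\xi)=\int\|\xi-\zeta\|_*\,\varphi_\delta(\zeta)\,d\zeta+\frac\delta2|\xi|^2 .$$
The function $\Phi$ is even and $C^\infty$. Its Hessian is bounded and is at least $\delta I$. Furthermore,
$$0\le\Phi(\xi)-\|\xi\|_*-\frac\delta2|\xi|^2\le\delta,\qquad \|\nabla\Phi(\xi)\|\le1+\delta|\xi| . \tag{1}$$

Let $W$ be the Hilbert space of functions $u\in W^{1,2}_{\rm loc}$ with $u,\nabla u\in L^2(\rho)$. Consider the convex continuous functional
$$J(u)=\int\big(\Psi(u-f)+\lambda\Phi(\nabla u)\big)\rho$$
on $W$. Clipping $u$ to $[-S,S]$ does not increase $J$, and a clipped minimizing sequence is bounded in $W$ by (1). So $J$ has a minimizer $H$ with $|H|\le S$. With $v=\nabla\Phi(\nabla H)$, it satisfies
$$\int\big(\Psi'(H-f)\,u+\lambda\,v\cdot\nabla u\big)\rho=0\qquad\text{for all }u\in W. \tag{2}$$
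By Fact 1, $H$ is $C^\infty$. Since $|\Psi'|\le1$, equation (2) gives
$$|\operatorname{div}v-\nabla V\cdot v|\le1/\lambda\qquad\text{everywhere}. \tag{3}$$

Call $w$ a *weight* if it is $\theta$-smooth on $\mathbb R^N$ and $0<w\le1$. For a weight $w$ and a test function $h$, write
$$A(w)=\int\Phi(\nabla H)\,w\rho,\qquad R(w,h)=\int\big((1+\lambda\theta)|f-h|+\lambda\,\mathrm{DS}_h\big)\,w\rho .$$

The function $H$ was chosen without reference to $w$. The next lemma shows that it is nevertheless an approximate minimizer for every weight.

**Lemma 5.** For each weight $w$ and test function $h$, as $\delta\to0$,
$$(1-\lambda\theta)\int|f-H|\,w\rho+\lambda A(w)\le R(w,h)+o(1).$$

*Proof.* We have $\|\nabla w\|_*\le\theta w$ almost everywhere, so $u=w(H-h)$ belongs to $W$. Convexity, followed by (2) and (1), gives
$$\begin{aligned}
&\int\big(\Psi(H-f)-\Psi(h-f)+\lambda\Phi(\nabla H)-\lambda\Phi(\nabla h)\big)w\rho\\
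&\qquad\le\int\big(\Psi'(H-f)(H-h)+\lambda\,v\cdot\nabla(H-h)\big)w\rho\\
&\qquad=-\lambda\int(H-h)\,(v\cdot\nabla w)\,\rho
\;\le\;\lambda\theta\int|H-h|\,(1+\delta|\nabla H|)\,w\rho .
\end{aligned}$$
From $J(H)\le J(0)=O(1)$ we get $\delta\int|\nabla H|^2\rho=O(1)$, and hence $\delta\int|\nabla H|\rho=O(\sqrt\delta)$. Since $|H-h|\le S+\sup|h|$, the term containing $\delta|\nabla H|$ is $o(1)$.

It remains to use $|H-h|\le|H-f|+|f-h|$, the bounds $|t|\le\Psi(t)\le|t|+\delta$, and $\Phi(\nabla h)\le\mathrm{DS}_h+O(\delta)$. ∎

The following lemma is the central estimate. It passes from the derivative of $H$ to its oscillation on whole balls, with no dependence on $N$.

**Lemma 6.** Let $\tau=\sqrt{\delta S}$ and $a=1/\lambda+\theta(1+\tau)$. For every weight $w$ and every $r>0$,
$$\int(H_r^+-H_r^-)\,w\rho\le2e^{\theta\tau}A(w)\int_0^re^{as}\,ds .$$

*Proof.* Let $L(z)=\sup_\xi(z\cdot\xi-\Phi(\xi))$. By the bounds on the Hessian of $\Phi$, the function $L$ is $C^\infty$ and grows quadratically, and $\nabla L$ is the inverse of $\nabla\Phi$. Its minimum is $L(0)=-\Phi(0)$. Since $\Phi\ge\|\cdot\|_*$, we have $L(z)\le0$ whenever $\|z\|\le1$. For $s>0$, define
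$$Q_s(x)=\max_y\Big\{H(y)-sL\Big(\frac{y-x}s\Big)\Big\}.$$
Then $Q_s\ge H_s^+$. Every maximizer satisfies $|y-x|=O(\sqrt s)$, for fixed $\delta$. Hence $Q$ is locally Lipschitz in $(s,x)$ for $s>0$, and $Q_s(x)\to H(x)$ as $s\to0$.

Let $y$ be a maximizer for $(s,x)$, and put $z=(y-x)/s$ and $\xi=\nabla H(y)$. The first-order condition is $\xi=\nabla L(z)$. Thus $z=v(y)$, and
$$x=T_s(y),\qquad\text{where }T_s(y):=y-s\,v(y).$$
If $\partial_sQ_s(x)$ exists, it equals the $s$-derivative of the maximized expression at this $y$. Therefore
$$\partial_sQ_s(x)=z\cdot\nabla L(z)-L(z)=\Phi(\nabla H(y))\ge0. \tag{4}$$

*The Jacobian.* Let $P=D^2\Phi(\xi)$. The second-order condition is $D^2H(y)\le s^{-1}P^{-1}$. The matrix $DT_s(y)=I-sP\,D^2H(y)$ is similar to $I-sP^{1/2}D^2H(y)P^{1/2}$, so its eigenvalues are real and nonnegative. Applying $t\le e^{t-1}$ to each of them gives
$$0\le\det DT_s(y)\le e^{-s\operatorname{div}v(y)} .$$
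Convexity of $V$ gives $\rho(T_s(y))\le\rho(y)\,e^{s\nabla V(y)\cdot v(y)}$. Multiplying, and using (3), we get
$$\rho(T_s(y))\det DT_s(y)\le e^{s/\lambda}\rho(y). \tag{5}$$

*The displacement.* Comparing $y$ with the candidate $x$ gives $s(L(z)-L(0))\le2S$. Strong convexity of $\Phi$ gives
$$L(z)-L(0)=\Phi(0)-\Phi(\xi)+\xi\cdot\nabla\Phi(\xi)\ge\delta|\xi|^2/2 .$$
Hence $s\delta|\xi|\le2\tau\sqrt s\le\tau(1+s)$. By (1), $\|x-y\|\le s+\tau(1+s)$, so
$$w(T_s(y))\le e^{\theta\tau+\theta(1+\tau)s}\,w(y). \tag{6}$$

*Integration.* Let $\Gamma_s$ be the closed set of points $y$ that are maximizers for $(s,T_s(y))$. Every $x$ has a maximizer, so $T_s(\Gamma_s)=\mathbb R^N$. By Fact 2 and (4)–(6), for almost every $s$,
$$\int\partial_sQ_s\,w\rho\le\int_{\Gamma_s}\Phi(\nabla H)\,\big((w\rho)\circ T_s\big)\det DT_s\le e^{\theta\tau+as}A(w).$$
Integrating over $s\in(0,r)$ bounds $\int(H_r^+-H)\,w\rho$ by half of the claimed quantity. Since $\Phi$ is even and (3) is two-sided, the same argument applies to $-H$ and gives the other half. ∎

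### 4.4 Putting the bounds together

Choose $\lambda$ and $\beta$ with
$$\theta<1/\lambda,\qquad\theta+1/\lambda<\beta<\varepsilon .$$
This is possible exactly when $\theta<\varepsilon/2$. With $\nu$ from Lemma 1, put
$$\kappa=\frac{1+\beta\nu}{\beta-\theta-1/\lambda},\qquad\Lambda=\max\Big\{\frac1{1-\lambda\theta},\ \frac\kappa\lambda\Big\}.$$
We keep the notation $R(w,h)$ for data that are not regular. We will find a $\beta$-admissible pair such that
$$\int\big(|f-g|+\nu c\big)\,w\rho\le\Lambda\,R(w,h)\qquad\text{for all weights }w\text{ and test functions }h. \tag{7}$$
The next lemma lets us pass to limits.

**Lemma 7.** Let $(g_k,c_k)$ be $\beta$-admissible pairs. Let $f_k\to f$ and $0\le\rho_k\to\rho$ almost everywhere on $X$. Suppose that $R(w,0)<\infty$ for some weight $w$, and that
$$\limsup_k\int\big(|f_k-g_k|+\nu c_k\big)\,w\rho_k\le\Lambda\,R(w,h)$$
for all weights $w$ and test functions $h$. Then some $\beta$-admissible pair satisfies (7).

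*Proof of Theorems 1 and 2.* We may assume that $f\in L^1(\pi)$ for at least one $\pi\in\mathcal P_\theta(\rho)$. Then $R(w,0)<\infty$ for some weight, and $f\rho$ is integrable on bounded sets.

*Regular data.* Apply Lemma 4 to the minimizer $H$. For small $\delta$ we have $a<\beta$, and Lemma 6 gives
$$\int c\,w\rho\le\beta^2e^{\theta\tau}A(w)\int_0^\infty e^{-\beta r}\int_0^re^{as}\,ds\,dr=\frac{\beta e^{\theta\tau}}{\beta-a}\,A(w).$$
Since $|f-g|\le|f-H|+c/\beta$, it follows that
$$\int\big(|f-g|+\nu c\big)w\rho\le\int|f-H|\,w\rho+(\kappa+o(1))A(w).$$
By Lemma 5, the right side is at most $\Lambda R(w,h)+o(1)$. Lemma 7, applied along a sequence $\delta\to0$, yields (7).

*General data.* Extend $f$ by zero outside $X$, and let $B_k$ be the ball of radius $k$ about the origin. Choose compactly supported $C^\infty$ functions $f_k$ with
$$\int|f_k-f1_{B_k}|\,\rho\le1/k .$$
Restrict $\rho$ to a ball containing $B_k\cup\operatorname{supp}f_k$ and convolve it with a sufficiently narrow Gaussian. By Fact 3, this gives a positive, integrable, log-concave $C^\infty$ function $\rho_k$ with
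$$(1+\sup|f_k|)\int_{B_k\cup\operatorname{supp}f_k}|\rho_k-\rho|\le1/k .$$
Along a subsequence, $f_k\to f$ and $\rho_k\to\rho$ almost everywhere on $X$.

The data $(f_k,\rho_k)$ are regular, so they have pairs $(g_k,c_k)$ satisfying (7) with the corresponding functional $R_k$. Fix $w$ and $h$. Once $B_k$ contains the support of $h$, we have $|f1_{B_k}-h|\le|f-h|$, and the last two displays give $R_k(w,h)\le R(w,h)+O(1/k)$. Lemma 7 now yields (7) for $(f,\rho)$.

*Comparison with the optimum.* Let $\pi\in\mathcal P_\theta(\rho)$ have density $w\rho$, with $f\in L^1(\pi)$. Apply (7) to the weight $\min(w,m)/m$, multiply by $m$, and let $m\to\infty$. By monotone convergence, (7) holds for $w$. Lemmas 1, 2 and 3 then give
$$\mathrm{err}_\pi(M_{g,c})\le\Lambda(1+\lambda\theta)\,K_\pi\Big(\frac\lambda{1+\lambda\theta}\Big)\le\Lambda(1+\lambda\theta+\lambda\varepsilon)\,\mathrm{opt}_\pi. \tag{8}$$
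The middle term is also at most $\Lambda(1+\lambda\theta+\lambda\varepsilon)K_\pi(1/\varepsilon)$. The lower bound of Theorem 2 is Lemma 3 with $\lambda=1/\varepsilon$.

*Constants.* By scaling the norm, assume that $\varepsilon=1$.

- For $\theta=0$, take $\beta=1/3$ and $\lambda=9$. Then $\nu=3$, $\kappa=9$ and $\Lambda=1$. So (8) reads $\mathrm{err}_\pi\le K_\pi(9)\le10\,\mathrm{opt}_\pi$. Taking $\rho$ to be the density of $\pi$, and then $h=f$, proves the last two claims of Theorem 2.
- For $\theta=1/10$, take $\beta=1/2$ and $\lambda=6$. Then $\nu=6$, $\kappa=120/7$ and $\Lambda=20/7$. The factor in (8) is $152/7<22$. This covers smaller $\theta$ too.
- In general, let $\Delta=1-2\theta$, $\beta=1-\Delta/2$ and $1/\lambda=\theta+\Delta/4$. Then $2<\lambda\le4$, $\nu\le8/\Delta^2$ and $\beta-\theta-1/\lambda=\Delta/4$. Hence $\kappa/\lambda\le18/\Delta^3$ and $1/(1-\lambda\theta)\le2/\Delta$. The factor in (8) is at most $108/\Delta^3$. ∎

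## 5 Application to SQL Queries

We now consider the simplest query with a sensitive filter,

`SELECT COUNT(*) FROM t WHERE x > 0`.

Thus $f(x)=\#\{i:x_i>0\}$. The $n$ rows are combined by the $\ell_p$-norm, and $\pi$ is uniform on $(-1,1)^n$.

### 5.1 The cost of a filter

**Theorem 3.** Let $1\le p\le\infty$ and $n/\varepsilon\ge28$. Then, with absolute implied constants,
$$\mathrm{opt}_\pi=\Theta\Big(\min\big\{\sqrt n,\ (n/\varepsilon)^{p/(p+2)}\big\}\Big).$$
For $p=\infty$, the exponent is read as 1.

*Proof.* Write $D=n/\varepsilon$.

*Upper bound.* The constant answer $n/2$ has error at most $\sqrt n/2$. So we may assume that $m:=D^{2p/(p+2)}\le n$. Put $t=m/n$ and
$$h(x)=\sum_{i=1}^n\min\Big\{1,\max\Big\{0,\frac{x_i+t}{2t}\Big\}\Big\}. \tag{9}$$
The difference $f-h$ is a sum of $n$ independent centred terms, each of variance $t/12$. The gradient of $h$ has entry $1/(2t)$ for each row in $(-t,t)$ and zero for the others. The expected number of such rows is $m$, so by concavity $\mathbb E\,\mathrm{DS}_h\le m^{1-1/p}/(2t)$. Theorem 2 gives
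$$\mathrm{opt}_\pi\le\sqrt{m/12}+\tfrac92Dm^{-1/p}\le5D^{p/(p+2)} .$$

*Lower bound.* Now let $m=\lfloor\min\{n,(D/28)^{2p/(p+2)}\}\rfloor\ge1$. Draw $x\sim\pi$. Let $I$ index the $m$ rows nearest to zero. Let $r$ be the next smallest absolute value of a row, with $r=1$ if $m=n$. Then
$$\mathbb Er^2=\frac{(m+1)(m+2)}{(n+1)(n+2)}\le\frac{6m^2}{n^2}.$$
Given $I$ and the other rows, the rows in $I$ are independent and uniform on $(-r,r)$. Replace them with a fresh such sample, assigned to $I$ in the same relative order as the old values. The resulting database $x'$ also has law $\pi$.

Let $E$ and $E'$ be the uniform distances between the empirical distribution functions of the two samples and the true one. They are independent of $r$. The Dvoretzky–Kiefer–Wolfowitz inequality, $\Pr[E>u]\le2e^{-2mu^2}$ [15], gives $\mathbb EE^2\le1/m$. Matching order statistics differ by at most $2r(E+E')$. Hence $d=\|x-x'\|_p$ satisfies
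$$\varepsilon\,(\mathbb Ed^2)^{1/2}\le\frac{4\sqrt6\,m^{1/2+1/p}}D\le\frac{\sqrt6}7 .$$

The difference $Y=f(x)-f(x')$ is distributed as half of a sum of $2m$ independent signs. So $\mathbb EY^2=m/2$. The sharp Khintchine inequality [19] gives $\mathbb E|Y|\ge(\mathbb EY^2/2)^{1/2}=\sqrt m/2$.

For fixed $x,x'$ and any $\varepsilon$-DP mechanism $M$, privacy and the triangle inequality give
$$\mathbb E|M(x)-f(x)|+\mathbb E|M(x')-f(x')|\ge e^{-\varepsilon d}|Y|\ge(1-\varepsilon d)|Y| .$$
Averaging and applying Cauchy–Schwarz, we obtain
$$2\,\mathrm{err}_\pi(M)\ge\sqrt m\,\big(\tfrac12-\tfrac{\sqrt3}7\big)\ge\sqrt m/4. \qquad∎$$

Under the hypothesis of the theorem, if $p\ge2$ and $\varepsilon\le1$, then no private mechanism beats the constant answer by more than a constant factor.

For $p=1$ and fixed $\varepsilon$, the optimal error has order $n^{1/3}$. It is attained by adding Laplace noise of scale $1/(2t\varepsilon)$ to (9), which takes one SQL aggregate. A sigmoid of fixed steepness has error of order at least $\sqrt n$, because its deviation from $f$ is a sum of $n$ independent terms of constant variance.

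The local modulus of continuity at radius $1/\varepsilon$, which underlies the benchmarks of [1], is also of order at least $\sqrt{n/\varepsilon}$ on typical databases. Indeed, about $\frac12\sqrt{n/\varepsilon}$ rows lie in $(0,1/\sqrt{n\varepsilon})$, and all of them can be moved to zero at a total cost of at most $1/\varepsilon$.

### 5.2 Noise before the filter

The authors of [13] propose adding noise before filtering as a way to reduce the error. If all the noise is placed there and does not depend on the data, the loss is polynomial.

**Theorem 4.** Let $1\le\varepsilon\le n/32$. Let $Z$ be a random vector independent of the data, with an arbitrary joint distribution. If $M(x)=f(x+Z)$ is $\varepsilon$-DP on $(\mathbb R^n,\ell_1)$, then
$$\mathrm{err}_\pi(M)\ge\frac1{12}\sqrt{\frac n{32\varepsilon}} .$$

*Proof.* Send all rows except the $i$-th to $-\infty$ in the privacy inequalities for the events $M=0$ and $M\ne0$. This shows that the distribution function $F$ of $Z_i$ and its complement $1-F$ are both $\varepsilon$-smooth. So $F'\le\varepsilon\min(F,1-F)\le\varepsilon/2$, and $\Pr[|Z_i|\le1/(2\varepsilon)]\le1/2$. By Markov's inequality, with probability at least $1/3$ there are at least $n/4$ indices with $|Z_i|>1/(2\varepsilon)$.

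Fix such a value of $Z$. Under $\pi$, the error $Y=f(x+Z)-f(x)$ is a sum of independent signed Bernoulli variables with parameters $\min(|Z_i|,1)/2$. Its variance satisfies $\sigma^2\ge n/(32\varepsilon)\ge1$. Its fourth central moment is at most $3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbb E|Y-\mathbb EY|\ge\sigma/2$, and therefore $\mathbb E|Y|\ge\sigma/4$. ∎

## 6 How smooth the prior has to be

The proof of Theorem 1 spends $\theta$ twice: once to make one surrogate suit all priors, and once to control its oscillation. The next example shows that the resulting restriction $\theta<\varepsilon/2$ is necessary for mechanisms of any form.

**Theorem 5.** Let $N\ge3$, $X=\mathbb R^N$, and take any norm. Let $f$ be the indicator of the ball of radius $2(N-1)/\varepsilon$ about the origin. There are priors $\pi_1,\pi_2\in\mathcal P_{\varepsilon/2}(1)$ with the following property. If an $\varepsilon$-DP mechanism satisfies $\mathrm{err}_{\pi_i}(M)\le C\,\mathrm{opt}_{\pi_i}$ for $i=1,2$, then
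$$C\ge\tfrac18\ln(N-1).$$

*Proof.* We may assume that $\varepsilon=1$ and $C>0$. Put $r_0=2(N-1)$, $\ell=\sqrt{N-1}$ and $s=\|x\|-r_0$. Let $\pi_1$ and $\pi_2$ have densities proportional to
$$e^{-s/2}\qquad\text{and}\qquad e^{-s/2+\min(s,\ell)} .$$
Both are integrable and $\frac12$-smooth. Under both priors, the direction $x/\|x\|$ has the same law and is independent of $s$. The densities of $s$ are proportional to $\mu(s)$ and $\mu(s)e^{\min(s,\ell)}$, where
$$\mu(s)=(1+s/r_0)^{N-1}e^{-s/2},\qquad s>-r_0 .$$
We compute errors with these unnormalized densities, which does not affect the ratios.

With $u=s/r_0$, we have $\ln\mu(s)=(N-1)(\ln(1+u)-u)$. So $\mu\le1$ everywhere. Since $\ln(1+u)-u\ge-u^2$ for $|u|\le1/2$, we also have $\mu\ge e^{-1/4}>3/4$ on $[-\ell,\ell]$.

Both unnormalized optima are at most 1. For $\pi_1$, add standard Laplace noise to $s$ and answer 1 if the result is negative. This answer is wrong with probability $\frac12e^{-|s|}$, which has integral 1. For $\pi_2$, always answer 0. The error is at most $\int_{-\infty}^0e^s\,ds=1$. Thus both unnormalized errors of $M$ are at most $C$.

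Clip the output of $M$ to $[0,1]$, which preserves privacy and does not increase the error. Let $q(s)$ be the mean output, averaged over directions. Privacy along each ray shows that $q$ is 1-smooth. The error at level $s$ is $1-q(s)$ for $s<0$ and $q(s)$ for $s>0$.

If $C\ge\ell/3$, the claim holds. Otherwise, there is $s_0\in[-3C,0]$ with $q(s_0)\ge1/2$. If there were none, the error under $\pi_1$ would be at least $3C\cdot\frac34\cdot\frac12>C$. It follows that $q(s)\ge\frac12e^{-3C-s}$ for $s>0$. The error under $\pi_2$ now gives
$$C\ge\int_0^\ell q(s)\,\mu(s)\,e^s\,ds\ge\tfrac38\,\ell\,e^{-3C}.$$
Since $C\le e^{C-1}$ and $3e/8>1$, we get $e^{4C}\ge\ell$, as required. ∎

## 7 Limitations and Future Work

The surrogate in Theorem 1 comes from a variational problem in $N$ dimensions and a limit. We give no efficient way to evaluate it in general. In particular, we do not claim that the row-by-row rewriting of [13] produces it. It would be useful to know for which classes of SQL queries a comparable surrogate can be computed.

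Our results concern a single real output and mean absolute error. They say nothing about variance, and the noise of Lemma 1 has infinite variance when $\beta\ge\varepsilon/2$. We have not determined the true growth of the constant as $\theta$ approaches $\varepsilon/2$.

Theorem 5 concerns answers that are used as released. If each user may post-process the output according to their own prior, as in [8], then Theorem 1 still holds, but the threshold may be higher.

## 8 Conclusion

For mean absolute error and priors of a fixed smoothness $\theta<\varepsilon/2$, a surrogate query with noise scaled to its smooth derivative sensitivity is within a constant factor of every private mechanism. One surrogate serves all these priors, and the constant does not depend on the norm or the dimension. At smoothness $\varepsilon/2$, no single answer has this property. Below that threshold, any improvement on [13] by more than a constant can be matched by a better choice of the surrogate and its sensitivity bound.

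## A Postponed Proofs

### A.1 Proof of Lemma 1

If $c$ vanishes somewhere, then $c\equiv0$ and the mechanism is constant. Otherwise, the logarithm of the output density at $z$ is
$$\text{const}+(\gamma-1)\ln c-\gamma\ln\big(c+b|z-g|\big).$$
Move $x$ along a segment at unit speed. Then $|c'|\le\beta c$ and $|g'|\le c$ almost everywhere on the segment. With $u=c/(c+b|z-g|)\in(0,1]$, the derivative of the log-density is at most
$$\beta\,|\gamma-1-\gamma u|+\gamma bu$$
in absolute value. This expression is convex in $u$, and equals $\varepsilon$ at both $u=0$ and $u=1$. Integrating along the segment proves privacy. Finally, $\mathbb E|\eta|=1/(\gamma-2)$ and $1/(b(\gamma-2))=\nu$. ∎

### A.2 Proof of Lemma 2

Let $h$ give a finite value in the definition of $K_\pi(\lambda)$. Then $h\in L^1(\pi)$. Extend the restriction of $h$ to $X\cap\{\|x\|\le2k\}$ to a Lipschitz function on $\mathbb R^N$. Multiply it by $\chi_k(x)=\min\{1,(2-\|x\|/k)_+\}$.

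This gives a test function $h_k$ that equals $\chi_kh$ on $X$. We have $h_k\to h$ in $L^1(\pi)$, and $\mathrm{DS}_{h_k}\le\mathrm{DS}_h+|h|/k$ almost everywhere on $X$. ∎

### A.3 Proof of Lemma 4

The bound $|g-H|\le c/\beta$ follows from $|H_r^++H_r^--2H|\le H_r^+-H_r^-$.

By the intermediate value theorem, $H_r^+(x)-H_r^-(x)$ is the measure of the set of levels $t$ with $\operatorname{dist}(x,H^{-1}(t))\le r$. Hence
$$c(x)=\frac\beta2\int_{\mathbb R}e^{-\beta\operatorname{dist}(x,H^{-1}(t))}\,dt ,$$
where empty level sets contribute zero. Each integrand is $\beta$-smooth in $x$, so $c$ is $\beta$-smooth.

Put $U(x,r)=H_r^+(x)$ for $r\ge0$ and $U(x,r)=H_{-r}^-(x)$ for $r<0$. With $k(r)=\frac\beta2e^{-\beta|r|}$, we have
$$g(x)=\int k(r)\,U(x,r)\,dr,\qquad c(x)=-\int k'(r)\,U(x,r)\,dr .$$
Let $d=\|x-y\|$. Then $U(y,r)\le U(x,r+d)$ for every real $r$. For $r\ge0$ and for $r\le-d$, this follows from an inclusion of balls. For $-d<r<0$, it holds because the two balls intersect. By symmetry, $U(y,r)\ge U(x,r-d)$. Therefore
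$$\int k(r+d)\,U(x,r)\,dr\le g(y)\le\int k(r-d)\,U(x,r)\,dr .$$
Since $U$ is bounded and $k'$ is integrable, $g$ is Lipschitz and $|g(y)-g(x)|\le d\,c(x)+o(d)$. ∎

### A.4 Proof of Lemma 7

Apply Fatou's lemma with $h=0$ and a weight for which $R(w,0)<\infty$. It gives a point $x_0\in X$ at which $f_k\to f$, $\rho_k\to\rho>0$, and the integrands have a finite lower limit. Along a subsequence, $g_k(x_0)$ and $c_k(x_0)$ are therefore bounded.

By admissibility, $g_k$ and $c_k$ are then uniformly bounded and uniformly Lipschitz on each ball. By the Arzelà–Ascoli theorem, a further subsequence converges locally uniformly to a pair $(g,c)$. Smoothness and the inequality following Definition 3 pass to the limit, so this pair is $\beta$-admissible.

The subsequence is now fixed. For every weight $w$ and test function $h$, a second application of Fatou's lemma gives (7). ∎
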